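# When Accurate, Trusted, Human-level Reasoning Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Panigrahy and Sharan proved a trilemma: an AI system cannot be accurate, trusted and human-level at the same time. Their hard instances are programs that call the system, and they note that weaker notions of accuracy might behave differently. We determine which notions do, for the task of verifying time-limited programs that may call the system. Our classification covers every standard of accuracy that is imposed instance by instance, has a positive tolerance, and meets mild regularity conditions.

There are exactly three cases. To outdo the system, a human who trusts it needs programs that call it a constant number of times, or needs $\Theta(\log^* T)$ calls, where $T$ is the time limit, or cannot succeed with any number of calls. A connectivity property of the standard decides the case. Panigrahy and Sharan's calibration falls in the middle case. Bounded error falls in the last, and so does zero error with an arbitrarily small margin.

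In particular, there is a system with public code that provably never certifies a false probability bound, and that certifies, up to the margin, every bound a trusting human can prove within a given budget. This system is slower than the programs it checks. For calibrated systems that are faster than the programs by a constant factor, we prove the trilemma unconditionally.

## 1 Introduction

A verifier that is useful will be called by other software, and sooner or later it will be asked to verify that software. Panigrahy and Sharan (2025) identified an obstacle here. Take a program that asks the system whether it halts, and loops if the reply is yes. Anyone who assumes that the system never errs can prove that this program halts, and the system can never say so. Accuracy, trust and human-level reasoning are therefore incompatible. We call this the *trilemma*.

How much this matters depends on whether it survives a realistic notion of accuracy. Panigrahy and Sharan raise this point and examine one relaxation, calibration. They find that the trilemma persists, using a program that may query the system forever. Their result does not address other relaxations, or programs with a time limit.

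In this work we treat a broad class of relaxations at once. We first describe the task.

**Definition 1.1 (Systems and instances).** A *system* $A$ is a randomized algorithm that, on every instance $x$, terminates with probability 1 and gives a reply from a fixed finite set. Its *response* $A(x)$ is the distribution of the reply.

An *instance* is a pair $x=(P,T)$, where $T$ is a time limit written in binary and $P$ is a randomized program of length at most $T$, run on input $T$. The program may *call* the system: it writes down any instance and, in one further step, receives an independent sample of the system's reply. The *value* $v(x,A)$ is the probability that $P$ halts within $T$ steps.

A program may ask about itself, or about programs with much larger time limits. It may also contain the system's code and simulate it, at the usual cost in time. Next we say what a notion of accuracy is.

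**Definition 1.2 (Standard of accuracy).** A *standard* assigns to each response $\mu$ a possibly empty interval $I(\mu)\subseteq[0,1]$ of values at which $\mu$ is *permitted*. It also specifies a nonempty set $\Gamma$ of *solving* responses, which count as asserting that the program halts. We require the following.

1. Some response is permitted at every value, and every solving response is permitted at value 1.
2. There is a *tolerance* $\gamma\in(0,1)$, taken to be rational, such that every nonempty $I(\mu)$ contains a number that is at most $1-\gamma$.
3. The set $\{(\mu,v):v\in I(\mu)\}$ is closed. This set and $\Gamma$ are semialgebraic, that is, finite Boolean combinations of polynomial inequalities with rational coefficients.

A system is *accurate* if $v(x,A)\in I(A(x))$ for every instance $x$.

The first condition lets the system abstain. The second makes the standard a relaxation, since no response commits the system to a value above $1-\gamma$. The tolerance may be as small as we like.

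To show that a system *can* match a human, we must account for everything the human might prove. Fix a rational $\delta\in(0,\gamma)$. In Panigrahy and Sharan's calibration result, $\gamma=0.25$ and $\delta=0.01$.

**Definition 1.3 (Trusting human).** A *human* is an algorithm $H$ that always terminates. Given any code $A$ and any instance $x$, it decides whether to *claim* that $v(x,A)\ge1-\delta$. The human is *sound* if all these claims are true whenever $A$ is an accurate system.

The human thus reads the system's code and is entitled to assume its accuracy. For example, $H$ may search all ZFC proofs of length at most $2^{|A|+|x|}$ that start from this assumption. This human is sound if ZFC is arithmetically sound. Any other computable bound on proof length would also do.

**Definition 1.4 (Human-level reasoning).** A system $A$ *matches* $H$ if $A(x)\in\Gamma$ for every instance $x$ that $H$ claims when given $A$. The trilemma *holds with $q(T)$ calls* if there is a sound human whom no accurate system matches, and whose claimed instances $(P,T)$ make at most $q(T)$ calls on every execution.

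Let $R_1$ be the set of responses permitted at value 1, let $R_0$ be the set permitted at value 0, and let $R$ be the set permitted at some value. We call a standard:

- *gradual*, if a continuous path inside $R_1$ joins $\Gamma$ to $R_0$;
- *intermediate*, if it is not gradual but a path inside $R$ joins $\Gamma$ to $R_0$;
- *rigid*, otherwise.

In a gradual standard, the system may move continuously from answering to abstaining on a program that surely halts. Write $\log^*T$ for the least $k$ with $T\le\tau_k$, where $\tau_0=1$ and $\tau_{k+1}=2^{\tau_k}$. Our main result is the following trichotomy.

**Theorem 1.5.** Fix a standard and $\delta\in(0,\gamma)$.

1. If the standard is rigid, the trilemma holds with a constant number of calls.
2. If it is intermediate, there are constants $c_1,c_2>0$ such that the trilemma holds with $c_2\log^*T$ calls, and fails with $c_1\log^*T+q_0$ calls for every constant $q_0$.
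3. If it is gradual, the trilemma fails however many calls are allowed. Every sound human is matched by an accurate system.

Where the trilemma fails, the proof that the matching system is accurate does not assume that the human's claims are true.

The last sentence means that trust in these systems can rest on a proof.

The table gives examples. The replies are 'halts', 'does not halt' and 'don't know', and the first two have probabilities $p$ and $p'$. We take $\gamma<1/2$. The set $\Gamma$ may be either $\{p=1\}$ or $R_1\cap\{p\ge3/4\}$.

| Standard | Requirement at value $v$ | Type |
|---|---|---|
| Zero error with a margin | $p>0$ only if $v\ge1-\gamma$, and $p'>0$ only if $v\le\gamma$ | gradual |
| Bounded error | $p>1/3$ only if $v\ge1-\gamma$, and $p'>1/3$ only if $v\le\gamma$ | gradual |
| Calibration given that it answers | $\lvert p-v(p+p')\rvert\le\gamma(p+p')$ | gradual |
| Calibration of Panigrahy and Sharan | $p=0$ or $\lvert p-v\rvert\le1/4$, and likewise for $p'$ and $1-v$ | intermediate |
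| Replicable zero error | as in the first row, and some reply has probability at least $0.9$ | rigid |

To check the types, follow the path on which $p'=0$ and $p$ falls from 1 to 0. In the first three rows it stays in $R_1$. In the fourth it stays in $R$, while $R_1$ omits all responses with $0<p<3/4$. In the fifth, $R$ omits all responses with $0.1<p<0.9$.

We prove Theorem 1.5 in Section 3. Section 4 extends its third part to arbitrary bounds on probabilities, such as the probability of harm. Section 5 treats ordinary time-bounded halting, where the system is faster than the program.

## 2 Related Work

**The trilemma.** Panigrahy and Sharan (2025) turn the arguments of Lucas (1961) and Penrose (1989) into theorems by making trust an explicit assumption. Their time-bounded results concern exact accuracy, and Wani et al. (2026) prove a related result for deterministic predictors with a deadline.

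The calibration theorem of Panigrahy and Sharan uses a bandit algorithm that usually runs forever when $p=1/2$. If that algorithm is cut off at any finite time, the halting probability becomes continuous in $p$, and the system can be calibrated at a fixed point. A time limit therefore calls for a different construction. (Their theorem says that the system abstains with probability 1. Its proof shows that the system never says 'halts', and this is the conclusion we extend.)

**Probabilistic self-reference.** Reflective oracles (Fallenstein, Taylor and Christiano, 2015) use a fixed point to answer all questions about programs that call them. Our Lemma 3.8 is a variant of their existence argument. Reflective oracles are limit computable but not computable (Leike, Taylor and Fallenstein, 2016). Logical inductors (Garrabrant et al., 2016) are computable and come to believe efficiently generated theorems, including theorems about themselves, but their guarantees are asymptotic. Our systems are computable and accurate on every instance. Corollary 4.2 bears on the difficulty of self-trust described by Yudkowsky and Herreshoff (2013).

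**Hierarchy theorems.** Section 3.3 builds on delayed diagonalization (Žák, 1983), which has been applied to randomized computation by van Melkebeek and Pervyshev (2007), Watson (2014) and He (2025). That method gives a chain of instances on one of which an algorithm fails. It does not tell the human the answers, and an abstaining system can break the chain anywhere. We add a test of the earlier instances, which makes every instance in the chain provably halt with high probability.

**Acting on a prover's claims.** A program can limit what is provable about it by standing ready to falsify what is proved. This idea goes back to Rosser (1936) and Kripke (1962). Our systems must do so while remaining accurate. For this we use a discrete form of the continuity method from analysis (see Tao, 2006, Section 1.3).

## 3 Technical Results

Let $\eta=\gamma-\delta$, and let $d$ denote total variation distance. Since each $I(\mu)$ is an interval, the tolerance condition gives

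$$\mu\in R_1\ \Longrightarrow\ [1-\gamma,1]\subseteq I(\mu). \tag{1}$$

A *table* $w$ assigns a response to every instance. Values and accuracy are defined for tables just as for systems. A program can write only finitely many instances within its time limit, so $v(x,w)$ is a polynomial with rational coefficients in finitely many entries of $w$. Coupling two executions gives the following bounds.

- If two tables are within distance $\epsilon$ in every entry, the values of $(P,T)$ under them differ by at most $T\epsilon$.
- If two tables agree outside a set $L$, the values of $x$ differ by at most the probability, under either table, that $x$ calls an instance in $L$.

We use standard facts about semialgebraic sets with real algebraic coefficients (Basu, Pollack and Roy, 2006). Their projections are sets of the same kind. They have finitely many connected components, each path connected and of the same kind. One can decide whether such a set is empty and, if it is not, compute a point of it with algebraic coordinates. We call such a point *algebraic*.

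An algebraic response can be sampled exactly by a procedure that terminates with probability 1. Finally, Kleene's recursion theorem lets any program use its own code.

### 3.1 Gradual standards

**Theorem 3.1.** For a gradual standard and any human $H$, there is an accurate system $A$. If $H$ is sound, then $A$ matches $H$.

The system adopts the human's claims one at a time, moving each response from abstention to an answer in small steps. If a claim ever becomes false, it stops. The claim is then only slightly false, so the system is still accurate. A sound human cannot be wrong about an accurate system, so the stop never occurs.

*Proof.* Some component of $R_1$ meets both $\Gamma$ and $R_0$. Choose algebraic points $a\in\Gamma$ and $\nu\in R_0$ in this component. Then $I(\nu)=[0,1]$.

List the instances as $x_i=(P_i,T_i)$, with $T_1\le T_2\le\cdots$. For each $i$, let $L_i$ be a finite list of algebraic responses in $R_1$ that starts at $\nu$, ends at $a$, and has consecutive distances at most $\eta/T_i$. Such a list exists because the component is path connected. We compute one by trying each length in turn.

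The system $A$ is Algorithm 1. An instance is *claimed* if $H$ claims it when given the code of $A$.

```
Algorithm 1: Cautious_system(x_n)
1: w ← the table with every entry ν
2: for each i = 1, ..., n such that x_i is claimed do
3:     for each μ in L_i, in order, do
4:         w(x_i) ← μ
5:         if v(x_j, w) < 1 − δ for some claimed x_j with j ≤ i then
6:             go to line 7                          ("freeze")
7: return a sample from w(x_n)
```

Line 5 compares algebraic numbers, so it is decidable. All inputs follow initial parts of one deterministic run, and entry $x_n$ never changes after round $n$. The table of $A$ is therefore the frozen table if the run freezes, and the limiting table otherwise.

**Lemma 3.2.** The system $A$ is accurate.

*Proof.* Entries equal to $\nu$ are permitted at every value. All other entries lie in $R_1$, so by (1) it suffices to show that their instances have value at least $1-\gamma$.

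Suppose the run freezes in round $i$ at the first element of $L_i$. Then the table is unchanged from the end of the previous round. Every instance with an entry other than $\nu$ passed the last test of that round, and so has value at least $1-\delta$.

Suppose it freezes at a later element of $L_i$. One step earlier, every claimed $x_j$ with $j\le i$ had value at least $1-\delta$. The step changed this value by at most $T_j\eta/T_i\le\eta$. The value is therefore at least $1-\gamma$.

Suppose the run never freezes, and let $x_j$ be claimed. Choose a round $i\ge j$ after which no entry that $x_j$ can call is changed. The last test of that round shows that $v(x_j,A)\ge1-\delta$. ∎

**Lemma 3.3.** If $H$ is sound, the run never freezes.

*Proof.* If it freezes, some claim is false under the frozen table, which is the table of $A$. Since $A$ is accurate by Lemma 3.2, this contradicts soundness. ∎

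Hence, for a sound human, $A(x)=a$ on every claimed instance. This proves Theorem 3.1. ∎

### 3.2 Rigid standards

Here the usual diagonal program works.

**Theorem 3.4.** For a rigid standard, the trilemma holds with a constant number of calls.

*Proof.* Let $R^+$ be the union of the components of $R$ that meet $R_0$, and let $R^-=R\setminus R^+$. These sets are compact and disjoint, and $\Gamma\subseteq R^-$. Since $R^-$ misses $R_0$, compactness gives $\beta\in(0,\delta]$ such that no response in $R^-$ is permitted at any value in $[0,\beta]$.

Consider a program that samples the system's response to its own instance. The sets $R^+$ and $R^-$ are a positive distance apart, so a constant number of samples distinguishes them with error at most $\beta$. The program halts if it decides on $R^+$ and loops otherwise. Its time limit is a sufficiently large constant.

The response of an accurate system lies in $R$. If it lay in $R^-$, the value would be at most $\beta$, which is not permitted. So it lies in $R^+$, the value is at least $1-\delta$, and the response is not solving. The human claims this one instance. ∎

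### 3.3 Intermediate standards: $O(\log^*T)$ calls suffice

**Theorem 3.5.** If a standard is not gradual, the trilemma holds with $O(\log^*T)$ calls.

We build a chain of instances $z_0,z_1,\dots$ with growing time limits. Eventually some instance $z_K$ has enough time to compute the response to $z_0$ from the system's code. If the system answers $z_0$, then $z_K$ tries to loop. Each earlier instance tries to loop if the system expresses doubt about its successor. However, every instance halts if it sees that the system has fallen silent at or before its own position.

If the system answers $z_0$ and never falls silent, doubt travels down to $z_0$, which contradicts accuracy. So it falls silent somewhere, and then every instance halts with high probability. The proof must also exclude responses on the boundary of silence.

*Proof.* Let $S$ be the union of the components of $R_1$ that meet $R_0$. These are the silent responses. Let $G=R_1\setminus S$. Both sets are nonempty and compact, $\Gamma\subseteq G$, and $G$ misses $R_0$. Choose a rational $\rho>0$ with

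$$d(G,\ S\cup R_0)\ge10\rho. \tag{2}$$

By compactness there is a rational $\beta\in(0,\delta]$ such that, whenever $v\in I(\mu)$,

$$v\ge1-\beta\ \Rightarrow\ d(\mu,R_1)\le\rho,\qquad v\le\beta\ \Rightarrow\ d(\mu,R_0)\le\rho. \tag{3}$$

Given the code $A$, we construct one program $P$ and put $z_k=(P,T_k)$. Here $T_0$ is large and $T_{k+1}=2^{\lfloor\sqrt{T_k}\rfloor}$. Write

$$\mu_k=A(z_k),\qquad s_k=d(\mu_k,S),\qquad g_k=d(\mu_k,G),\qquad r_k=d(\mu_k,R_1)=\min(s_k,g_k).$$

By (2), $s_k+g_k\ge10\rho$. The program uses three subroutines.

- **Probe** is deterministic and makes no calls. It enumerates the coin sequences of the code $A$ on $z_0$ until it has a rational distribution $\hat\mu$ with $d(\hat\mu,\mu_0)\le\rho$. It outputs 'armed' if $d(\hat\mu,G)\le2\rho$, and 'unarmed' otherwise. Thus 'armed' implies $g_0\le3\rho$, and 'unarmed' implies $g_0>\rho$. If $A$ is a system, Probe finishes after some number $K\ge1$ of steps.
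- **Silent**$(k)$ should return true if $\min_{j\le k}s_j\le3\rho$, and false if $\min_{j\le k}s_j\ge4\rho$.
- **Alarm**$(k+1)$ should return true if $r_{k+1}\ge3\rho$, and false if $r_{k+1}\le\rho$.

The last two are sampling tests. Each errs with probability at most $\beta/2$ in the stated cases, and may behave arbitrarily in between.

```
Algorithm 2: Chain_program(T_k)
1: simulate Probe for k steps       (this reveals whether k < K, k = K or k > K)
2: if k > K, or k = K and Probe outputs 'unarmed', then halt
3: if Silent(k) then halt
4: if k = K then loop forever
5: if Alarm(k+1) then loop forever, else halt
```

Appendix A.1 shows that $z_k$ reaches its decision within $T_k$ steps and makes $O(\log^*T_k)$ calls.

**Lemma 3.6.** If $A$ is accurate, then $v(z_k,A)\ge1-\beta$ for every $k$, and $s_j\le3\rho$ for some $j$.

*Proof.* Call $z_k$ *good* if its value is at least $1-\beta$, and *bad* if its value is at most $\beta$. We begin with two observations.

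**(a)** *If $z_K$ is good, then every $z_k$ is good.*

For $k>K$ this follows from line 2. If $k<K$ and $z_{k+1}$ is good, then $r_{k+1}\le\rho$ by (3). So $z_k$ loops only when Alarm errs, and it is good. Now use downward induction.

**(b)** *Suppose $k<K$, that $s_0,\dots,s_k\ge4\rho$, and that $r_{k+1}\ge3\rho$. Then $z_0$ is bad.*

The instance $z_k$ loops unless one of its two tests errs, so it is bad. By (3) and (2), $g_k\ge9\rho$, and hence $r_k\ge4\rho$. If $k\ge1$, the hypothesis therefore holds for $k-1$. Again use downward induction.

Now suppose Probe outputs 'unarmed'. Then $z_K$ halts in line 2, so all instances are good by (a). By (3), $r_0\le\rho$. Since $g_0>\rho$, we have $s_0\le\rho$.

Suppose instead that Probe outputs 'armed'. Then $g_0\le3\rho$, so (2) gives $s_0\ge7\rho$ and $d(\mu_0,R_0)\ge7\rho$. By (3), $z_0$ is not bad.

Assume first that $s_j\ge4\rho$ for all $j\le K$. Then $z_K$ loops unless Silent errs, so it is bad. As in (b), this gives $r_K\ge4\rho$. Observation (b) with $k=K-1$ then makes $z_0$ bad, a contradiction.

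So there is a least $j$ with $s_j<4\rho$, and $1\le j\le K$. For this index, $g_j>6\rho$. If $s_j>3\rho$, then $r_j>3\rho$, and (b) with $k=j-1$ again makes $z_0$ bad. Hence $s_j\le3\rho$. Now $z_K$ halts in line 3 unless Silent errs, so it is good. By (a), all instances are good. ∎

The human claims exactly the instances $z_k$. By Lemma 3.6 this human is sound. For an accurate system, some $\mu_j$ is within $3\rho$ of $S$, and so lies outside $G\supseteq\Gamma$. This proves Theorem 3.5. ∎

### 3.4 Intermediate standards: fewer calls do not suffice

**Theorem 3.7.** Suppose the standard is not rigid, and let $q_0\ge0$. Let $H$ be a human whose claimed instances make at most $\frac\eta4\log^*T+q_0$ calls. There is an accurate system that matches $H$ if $H$ is sound.

Call $\log^*T$ the *layer* of the instance $(P,T)$. Each layer is finite. A program with time limit $T$ can only write time limits below $2^T$, so an instance in layer $k$ calls only layers up to $k+1$.

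Consequently, abstaining on one whole layer shields the layers below it from any change above it. A program with few calls is unlikely to notice the abstention if we choose the layer well. Above that layer, we are then free to use a fixed point.

*Proof.* Choose an algebraic $a\in\Gamma$ whose component in $R$ contains a point $\zeta\in R_0$. Choose an algebraic $\nu\in R_0\cap R_1$, so that $I(\nu)=[0,1]$.

**Lemma 3.8.** Let $F$ be a finite set of instances. Any table can be changed on $F$ to give a table $w$ such that, for every $x\in F$,

- $v(x,w)\in I(w(x))$, and
- $w(x)=a$ if $v(x,w)>1-\gamma$.

*Proof.* Consider the compact semialgebraic set
$$E=\{(\mu,v):v\in I(\mu),\ v\le1-\gamma\}.$$
By the tolerance condition, its fiber over each $\mu\in R$ is a nonempty interval. Each fiber lies in one component of $E$. The projections of the components are therefore finitely many disjoint compact sets that cover $R$. A path in $R$ from $\zeta$ to $a$ stays in one of them. Hence $(\zeta,0)$ and $(a,1-\gamma)$ are joined by a path in $E$.

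Extend this path by the segment from $(a,1-\gamma)$ to $(a,1)$. We obtain a path $(m(t),\phi(t))$, for $t\in[0,1]$, with $\phi(t)\in I(m(t))$, $\phi(0)=0$ and $\phi(1)=1$. Moreover, $m(t)=a$ whenever $\phi(t)>1-\gamma$.

For $\mathbf t\in[0,1]^F$, let $w_{\mathbf t}$ be the given table with entry $m(t_x)$ at each $x\in F$. Map each coordinate $t_x$ to
$$t_x+v(x,w_{\mathbf t})-\phi(t_x),$$
clipped to $[0,1]$. By Brouwer's theorem this map has a fixed point.

At the fixed point, $v(x,w_{\mathbf t})=\phi(t_x)$ for every $x\in F$. This is immediate if $0<t_x<1$. If $t_x=0$, the fixed point condition gives $v(x,w_{\mathbf t})\le0$. If $t_x=1$, it gives $v(x,w_{\mathbf t})\ge1$. Equality follows in both cases, and $w_{\mathbf t}$ is the required table. ∎

We now define the system $A$. As before, claims refer to its own code. Let $N$ be the table with entry $a$ on claimed instances and $\nu$ elsewhere. Let $N_k$ agree with $N$ on layers up to $k$ and equal $\nu$ above them. Put $k_0=\lceil4q_0/\eta\rceil$.

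A *refutation at level $j$* is a table $w$ such that:

1. $w=N$ on layers below $j$;
2. $w=\nu$ on layers above $2j+k_0$;
3. $w$ is accurate;
4. some claimed instance in a layer up to $2j+k_0$ has value below $1-\delta$ under $w$.

These are semialgebraic conditions on finitely many entries. We can therefore decide whether a refutation exists and compute an algebraic one by a fixed deterministic procedure.

```
Algorithm 3: Layered_system(x)
1: for j = 0, ..., layer(x) do
2:     if there is a refutation at level j then
3:         compute one, w, and return a sample from w(x)
4: return a sample from N(x)
```

Suppose a refutation exists at some level. By condition 1, the table of $A$ is the refutation computed at the least such level. Then $A$ is accurate and $H$ is unsound. If no refutation exists, the table of $A$ is $N$, which matches $H$. It remains to show that $N$ is accurate in this case.

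**Lemma 3.9.** If there is no refutation at any level, then $N$ is accurate.

*Proof.* We show by induction that every $N_k$ is accurate. This suffices, since an instance in layer $k$ has the same entry and value under $N$ and $N_{k+1}$. The table $N_{-1}$ is identically $\nu$ and is accurate.

Let $0\le k\le k_0$. Apply Lemma 3.8 to $N_{-1}$, with $F$ the claimed instances in layers up to $k$. The resulting table $w$ satisfies conditions 1–3 at level 0, so it fails condition 4. Every $x\in F$ therefore has value at least $1-\delta>1-\gamma$, and so has entry $a$. Thus $w=N_k$, and $N_k$ is accurate.

Let $k>k_0$, and fix a claimed instance $z$ in a layer up to $k$. It makes at most $\eta k/4+q_0\le\eta k/2$ calls. There are at least $k/2$ integers $j$ with $k/2\le j\le k$. For one of them, the probability under $N_k$ that $z$ calls layer $j$ is at most $\eta$.

Apply Lemma 3.8 to $N_{j-1}$, with $F$ the claimed instances in layers $j+1,\dots,k$. The resulting table $w$ is accurate, for the following reasons.

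- On $F$, this is the conclusion of the lemma.
- An instance below layer $j$ calls only layers up to $j$. There $w$ equals $N_{j-1}$, which is accurate by induction.
- All remaining entries are $\nu$.

Since $k\le2j$, the table $w$ satisfies conditions 1–3 at level $j$. So it fails condition 4. It follows that $v(z,w)\ge1-\delta$, and that $w=a$ on $F$. The latter means that $w$ and $N_k$ differ only on layer $j$. Therefore
$$v(z,N_k)\ge v(z,w)-\eta\ge1-\gamma.$$
By (1), the response $a$ is permitted at $z$. As $z$ was arbitrary, $N_k$ is accurate. ∎

This proves Theorem 3.7. ∎

Theorems 3.1, 3.4, 3.5 and 3.7 together give Theorem 1.5.

## 4 Possibility Result for Certified Bounds

Safety verification usually asks for a numerical bound on the probability of harm. If we modify a program to halt exactly when it enters a harmful state, that probability is its value.

In this section a reply is either 'don't know' or a closed rational interval. A system is accurate if every interval it outputs with positive probability contains the value. A human may claim a closed rational interval $J_x$ for an instance $x$. The human is sound if $v(x,A)\in J_x$ for every claim, whenever $A$ is an accurate system.

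**Theorem 4.1.** For every human $H$ and every rational $\eta>0$, there is an accurate system $A$ with the following property. If $H$ is sound, then on every claimed instance $x$ the system outputs, with probability 1, the interval $J_x$ widened by $\eta$ on each side.

On $(P,T)$, the system uses space polynomial in $T$ and in the space that $H$ uses on instances with time limit at most $T$.

*Proof.* Use Algorithm 1, with $\nu$ equal to abstention. Let $b$ be least with $2^{-b}\le\eta/T_i$. The list $L_i$ consists of the responses that output the widened interval with probability $0,2^{-b},2\cdot2^{-b},\dots,1$, and otherwise abstain. Line 5 now tests whether $v(x_j,w)\notin J_{x_j}$.

As in Lemma 3.2, every instance on which $A$ may answer has value within $\eta$ of its claimed interval. So $A$ is accurate. As in Lemma 3.3, the run never freezes if $H$ is sound.

The current table is determined by $i$, the position in $L_i$, and the claims of $H$, so its entries can be recomputed when needed. Each value is a dyadic rational with polynomially many bits, obtained by summing over executions. This gives the space bound. ∎

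The margin is necessary. Consider the program that calls the system on its own instance and loops exactly when the reply is $[1,1]$. Under every accurate system its value is 1, and the reply $[1,1]$ never occurs.

If the human's proofs use the accuracy of the system but not its code, the expensive checks can be removed.

**Corollary 4.2.** Let $H$ be a sound human who ignores the code of the system. For every rational $\eta>0$, the system that simply runs $H$ and outputs its interval widened by $\eta$, abstaining when $H$ makes no claim, is accurate.

*Proof.* It has the same table as the system of Theorem 4.1, and accuracy depends only on the table. ∎

So a verifier may assume that all calls to itself are answered accurately, including calls about the program it is currently verifying. This circular reasoning is sound if every conclusion is weakened by $\eta$. The example above shows that it is unsound when $\eta=0$.

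## 5 Impossibility Result for Fast Systems

We now consider time-bounded halting in the cost model of Panigrahy and Sharan. Programs make no calls. A program can run the system as a subroutine, but it then pays a fixed constant times the system's running time, plus the time to write the input.

**Theorem 5.1.** Suppose the standard is not gradual. There is a constant $c$, depending only on the standard and $\delta$, with the following property. Let $A$ be accurate on programs without calls, and suppose it always stops within $T/c$ steps on $(P,T)$ when $T\ge2^{|P|}$.

Then there is an explicit sequence of instances without calls, one of which $A$ does not solve. A single proof of fixed size shows, from these assumptions on $A$, that all of them have value at least $1-\delta$.

For the calibration of Panigrahy and Sharan with $\delta=0.01$, the system says 'halts' on the unsolved instance with probability exactly 0.

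This combines their time-bounded result with their calibration result, losing only a constant factor in time. It needs no derandomization assumption. The proof, in Appendix A.2, uses Algorithm 2 with time limits that double.

## 6 Discussion

We close with some remarks on the meaning and limits of these results.

- *What separates the standards:* Permission to make errors does not decide whether the trilemma holds. Calibration allows false replies and is subject to it. Zero error with a margin allows none and escapes it. What matters is whether the system may give a correct answer with any probability between 0 and 1.

- *What the matching systems do not do:* They match proofs up to a computable length bound chosen in advance. The system of Theorem 4.1 still cannot certify the program that loops whenever the system certifies it to have value above $1/2$. A user could watch this program halt, or prove that it halts by simulating the system at length. Within the given budget, however, a sound human cannot exclude a freeze in which the system answers with intermediate probability.

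- *Time limits and speed:* Apart from Corollary 4.2, our systems are much slower than the programs they check. Some restriction of this kind is needed whenever $d(\Gamma,R_0)>0$. A program without a time limit can estimate the response to itself deterministically, as Probe does, and loop exactly when the estimate is close to $\Gamma$. Accuracy then forces it to halt and remain unsolved. If promise-BPP can be derandomized in polynomial time, the same argument defeats systems running in time $T^\alpha$ for a small constant $\alpha$. We do not know an unconditional version of Theorem 5.1 for gradual standards.

- *Other relaxations:* Our standards constrain each instance separately, and our systems keep no memory between calls. The classification does not cover guarantees that hold only on average over instances, or systems whose replies are correlated across calls.

## A Additional proofs

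Implicit constants below depend only on the standard, $\delta$ and the model of computation.

### A.1 Implementing Algorithm 2

**Alarm.** Take enough samples from $\mu_{k+1}$ that the empirical distribution is within $\rho/3$ of it with probability at least $1-\beta/2$. Return true if the empirical distribution is more than $2\rho$ from $R_1$. This uses a constant number of calls.

**Silent.** We use median elimination (Even-Dar, Mannor and Mansour, 2002). Given $n$ arms with rewards in $\{0,1\}$, it finds, with probability at least $1-\theta$, an arm whose mean is within $\epsilon$ of the best. It always makes $O(n\epsilon^{-2}\log(1/\theta))$ pulls.

For $0\le j\le k$, a pull of arm $j$ takes a batch of samples from $\mu_j$. The batch has constant size, chosen so that its empirical distribution is within $\rho/3$ of $\mu_j$ with probability at least $0.9$. The reward is 1 if the empirical distribution is within $3.5\rho$ of $S$. The mean reward is thus at least $0.9$ when $s_j\le3\rho$, and at most $0.1$ when $s_j\ge4\rho$.

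Run median elimination with $\epsilon=0.1$ and $\theta=\beta/4$. Pull the selected arm $O(\log(4/\beta))$ more times, and return true if most of these rewards are 1. If some $s_j\le3\rho$, the selected arm has mean at least $0.8$, except with probability $\beta/4$. If all $s_j\ge4\rho$, it has mean at most $0.1$. In both cases the total error is at most $\beta/2$.

**Calls.** The instance $z_k$ makes $O(k+1)$ calls on every execution. For large $T_0$ we have $T_{k+2}\ge2^{T_k}$, so $k+1\le2\log^*T_k$.

**Time.** The decisions on batches are fixed finite lookup tables. The program has length $O(|A|+\log T_0)$. It computes $T_0,\dots,T_{k+1}$, simulates $k$ steps of Probe, and writes $O(k+1)$ instances of length $O(|P|+\sqrt{T_k})$. This takes
$$\sqrt{T_k}\cdot\mathrm{poly}(|A|,\log T_k)$$
steps. For a sufficiently large $T_0$, computable from $|A|$, this is at most $T_k$ for every $k$, and $|P|\le T_0$.

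### A.2 Proof of Theorem 5.1

Use Algorithm 2 with $T_k=2^{m+k}$, and replace each call by a run of $A$ with fresh coins. The program has length $O(|A|+\log m)$, so $T_0\ge2^{|P|}$ for large $m$. Hence $A$ takes at most $T_j/c$ steps on $z_j$.

Implement Alarm as before. For Silent$(k)$, estimate each $\mu_j$, for $j\le k$, to within $\rho/3$ with failure probability $\beta2^{j-k-2}$. This takes $O(k-j+1)$ samples of $\mu_j$. Return true if some estimate is within $3.5\rho$ of $S$. The failure probabilities sum to at most $\beta/2$.

The time spent running $A$ is at most
$$\sum_{j=0}^{k+1}O(k+2-j)\,\frac{2^{j-k}T_k}{c}=O(T_k/c).$$
Choose $c$ so that this is at most $T_k/2$. All other work takes $\mathrm{poly}(|A|,m+k)$ steps, which is at most $T_k/2$ for every $k$ once $m$ is large.

Lemma 3.6 uses only the guarantees of the three subroutines and accuracy on the instances $z_k$. It therefore applies here. Every $z_k$ has value at least $1-\delta$, and some response $\mu_j$ is within $3\rho$ of $S$ and so is not solving. The proof is the same for all $A$ and $k$.

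For the calibration of Panigrahy and Sharan,
$$S=\{p=0,\ p'\le1/4\},\qquad G=\{p\ge3/4\},\qquad R_0\subseteq\{p\le1/4\}.$$
So we may take $\rho=1/20$. The response $\mu_j$ then has $p\le0.15$, while $z_j$ has value at least $0.99$. Calibration at such a value requires $p=0$ or $p\ge0.74$. Hence $p=0$. ∎
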